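# Spurious local minimizers set the finite-sample rate of STARK's stationary-point guarantee on two-type images

Claude

*Autonomous unpublished manuscript*

**Abstract.** The STARK method of Kubal et al. denoises a spatial transcriptomics image by minimizing a nonconvex objective over an image and a graph. For a fixed number $m$ of pixels, all stationary points are known to have error $\mathcal O(R^{-1/2})$, where $R$ is the number of reads. We determine how this guarantee depends on $m$ for images with two cell types whose profiles are at distance $\delta$. We assume a uniformly sampled square grid, an exponential kernel with a bounded length scale in pixel units, and profiles without dominant genes. The number of genes (at most $R$) and the number of reads per pixel range from polylogarithmic to polynomial in $m$.

For the best tuning and the worst arrangement of the types, the worst stationary point has error of order
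$$R^{-1/2}+\min\{\delta,\ m/(R\delta)\}.$$
The bounds match up to constants when $\rho=R\delta^2/m$ is at most $1/\log m$ or at least a fixed power of $m$, and up to logarithmic factors in between. The lower bound holds for local minimizers, simultaneously for all values of the five hyperparameters of the objective. For $\rho\ge1$, the rate $R^{-1/2}$ can therefore be guaranteed for all stationary points exactly when $R\gtrsim m^2/\delta^2$. Suitably tuned iterates attain it as soon as $R\ge m\log^3 m/\delta^2$. For $\rho\ge\log^{10}m$, one straight tissue boundary already forces the quadratic threshold, up to logarithms.

## 1. Introduction

A spatial transcriptomics experiment divides a budget of $R$ reads among $m$ pixels and $d$ genes. A guarantee for a denoiser is most useful when it says how this budget must grow with the size of the tissue.

Kubal et al. [6] introduced STARK, which couples kernel ridge regression to a learned graph. Their Theorem 3.2 bounds the expected error of the *worst stationary point* of its objective by $\mathcal O(R^{-1/2})$, with a constant that depends on the problem. They ask for a finite-sample analysis exhibiting the tradeoffs between genes, pixels and reads.

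We carry out this analysis, for the same error criterion, on images with two cell types. A second term appears in the rate, and no tuning removes it. Unless the types are almost identical, it dominates until the number of reads is quadratic in the number of pixels.

### 1.1. Mathematical formulation

#### 1.1.1. Two-type images and sequencing noise

The pixels $q_1,\dots,q_m$ form the grid $\{1,\dots,n\}^2$, with $n$ even. Fix distinct probability vectors $\mu_0,\mu_1\in\mathbb R^d$. Let $\mathcal F$ be the class of images with $F^\star(q_i)\in\{\mu_0,\mu_1\}$ for all $i$. Data follow the model of [6] with uniform sampling frequencies:
$$(R_1,\dots,R_m)\sim\mathrm{Multinomial}\big(R,(\tfrac1m,\dots,\tfrac1m)\big),\qquad R_iY_i\sim\mathrm{Multinomial}(R_i,F^\star(q_i)).$$
The $Y_i$ are independent given the $R_i$, and $Y_i=0$ if $R_i=0$. Put
$$V_i=Y_i-F^\star(q_i),\quad r=\frac Rm,\quad\sigma=r^{-1/2},\quad\delta=|\mu_1-\mu_0|,\quad\rho=\frac{\delta^2}{\sigma^2},\quad L=\log m.$$
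Thus $\sigma$ is the size of the noise at one pixel, and $\rho$ is the signal-to-noise ratio per pixel.

#### 1.1.2. The objective and its error

Let $\mathcal H$ be the reproducing kernel Hilbert space of $\exp(-|q-q'|/l)$. STARK minimizes
$$\begin{aligned}J(F,W)={}&\frac1m\sum_i|Y_i-F(q_i)|^2+\lambda\|F\|_{\mathcal H^d}^2\\&+\frac{\omega}{2m}\sum_{|q_i-q_k|\le\tau}W_{ik}\Big\{|F(q_i)-F(q_k)|^2+s_1^2(\log W_{ik}-1)+\frac{s_1^2}{s_2^2}|q_i-q_k|^2\Big\}.\end{aligned}$$
Here $F\in\mathcal H^d$, and $W$ is row-stochastic and supported on the pairs in the sum, which include $i=k$. A *tuning* is a vector $\vartheta=(\lambda,\omega,s_1,s_2,\tau)\in(0,\infty)^5$. With $\|F\|_{L^2_m}^2=m^{-1}\sum_i|F(q_i)|^2$, the criterion of [6] is
$$\mathrm{Err}(\vartheta)=\sup\{\|F-F^\star\|_{L^2_m}:(F,W)\text{ is a stationary point of }J\}.$$
We write $\mathrm{Err}_{\rm loc}(\vartheta)\le\mathrm{Err}(\vartheta)$ for the supremum over local minimizers.

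**Assumption 1.1.** Throughout the paper, $\beta\ge2$ is fixed, $m\ge m_0(\beta)$ is large, and
$$0<l\le\beta,\qquad L^7\le r\le m^\beta,\qquad L^7\le d\le R,\qquad \text{all entries of }\mu_0,\mu_1\text{ are at most }\beta/d.$$

The first condition covers the rule for choosing $l$ in [6, Appendix C.1]. The last gives $|\mu_0|^2,|\mu_1|^2\le\beta/d$ and $\delta^2\le2\beta/d$.

### 1.2. Overview of the argument

Informally, a well-connected graph divides the deviation of a pixel from its neighbours by about $\omega$. If $s_1\ll\sigma$, the raw observations are disconnected from one another, and a local minimizer memorizes them. If $\delta/\omega\ll s_1$, a pixel placed among the wrong cell type stays there. Avoiding both failures forces $\omega\lesssim\delta/\sigma$. This leaves residual noise of order at least $\sigma^2/\delta=m/(R\delta)$.

The lower bound makes this trichotomy rigorous for every spatial range and ridge strength. The upper bound shows that, for a suitable tuning, nothing worse occurs.

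### 1.3. Roadmap

Section 2 rewrites STARK as a fixed-point problem. Section 3 states the results, Section 4 proves them, and Section 5 discusses their scope. Two auxiliary lemmas are proved in Appendix A.

### 1.4. Summary of contributions

Under Assumption 1.1, we prove the following.

- The optimally tuned worst-case error over $\mathcal F$ has order $R^{-1/2}+\min\{\delta,m/(R\delta)\}$. Logarithmic factors are lost only when $1/L<\rho<m^{1/\beta}$ (Theorem 3.1).
- For $\rho\ge1$, the rate of [6] can hold uniformly over $\mathcal F$, with a constant independent of $m$, if and only if $\rho\gtrsim m$ (Corollary 3.2).
- For the image made of two half-squares, that rate fails under every tuning throughout $L^{10}\le\rho\le m/L^5$ (Theorem 3.3).
- Suitably tuned iterates attain the rate $R^{-1/2}$ whenever $\rho\ge L^3$ (Proposition 3.4). In this range the loss comes from the supremum over stationary points.

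### 1.5. Related work

**Adaptive weights.** The entropy formulation in $J$ is due to Facciolo et al. [4] and Peyré et al. [11]. Risk bounds for neighbourhood filters appear in [1, 9]. They concern explicit weighted averages. We know of no earlier finite-sample lower bound for the stationary points of $J$.

**Guarantees for all stationary points.** Loh and Wainwright [8] and, for graph signals, Varma et al. [13] bound the error of every stationary point when the curvature of the loss dominates the nonconvexity of the penalty. Our upper bound uses no such condition. Stokell et al. [12] stress, for nonconvex fusion penalties, that the existence of one good local optimum says little about the others.

**Bad local minimizers.** The closest lower bound is that of Zhang, Wainwright and Jordan [14]. We borrow their formulation, in which the tuning may depend on the data and an adversary then picks a local minimizer. Their result concerns coordinate-separable penalties and a specially constructed regression design. Here every pixel is observed directly, and the obstruction comes from the learned graph. Multiple minima of edge-preserving energies are classical [2], and small Gaussian bandwidths are known to freeze kernel clustering [10]. We also use the familiar near-orthogonality of high-dimensional noise vectors [5].

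### 1.6. Notation

We identify an image with the $m\times d$ matrix of its pixel values $F_i$, and write $\|F\|_\infty=\max_i|F_i|$ and $s=s_1$. The sets of pixels of the two types are $I_0$ and $I_1$. We put $w=(\mu_1-\mu_0)/\delta$, and $\Pi$ is the orthogonal projection onto $\{\mu_0,\mu_1\}^\perp$, applied to matrices row by row. Positive constants $c,C$ depend only on $\beta$ and may change between occurrences. Terms $o(1)$ tend to zero as $m\to\infty$, uniformly under Assumption 1.1.

## 2. STARK as a fixed-point problem

### 2.1. The update map

Both block minimizations of $J$ have unique, explicit solutions [6, Section 3.2]. Let $\kappa(x)=e^{-x^2/s_2^2}\mathbf 1_{\{x\le\tau\}}$ and $\kappa_{ik}=\kappa(|q_i-q_k|)$. The optimal weights for an image $F$ are
$$W_{ik}=\frac{\kappa_{ik}e^{-|F_i-F_k|^2/s^2}}{Z_i},\qquad Z_i=\sum_k\kappa_{ik}e^{-|F_i-F_k|^2/s^2}\ge1.$$
Define the conductances, Laplacian and resolvent of $F$ by
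$$a_{ik}=\frac\omega2(W_{ik}+W_{ki}),\qquad(\mathcal Ly)_i=\sum_ka_{ik}(y_i-y_k),\qquad G=(\mathbf I+\mathcal L)^{-1}.$$
The matrix $G$ is symmetric, has nonnegative entries and unit row sums, and satisfies $0\preceq G\preceq\mathbf I$. Its largest entry is $g:=\max_iG_{ii}$.

Let $\mathbf K=[m^{-1}e^{-|q_i-q_k|/l}]$ and $M=\lambda\mathbf K^{-1}$. Updating the weights and then the image sends $F$ to
$$TF=(\mathbf I+M+\mathcal L)^{-1}Y=G(Y-U),\qquad U:=M\,TF.\tag{2.1}$$
By block convexity, stationary points correspond to fixed points of $T$, and local minimizers are stationary. At a fixed point, the error $E=F-F^\star$ satisfies
$$V=E+U+\mathcal LF.\tag{2.2}$$
Let $\alpha$ be the largest absolute row sum of $M$. If $\alpha\le1/2$, then (2.1) gives, for every $F$,
$$\|TF\|_\infty\le2\|Y\|_\infty\le2,\qquad\|U\|_\infty\le2\alpha\|Y\|_\infty.\tag{2.3}$$

### 2.2. Traps

Call a nonempty compact set of images a *trap* if $T$ maps it into its interior.

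**Lemma 2.1.** *Every trap contains the image of a local minimizer of $J$.*

*Proof.* Let $\Psi(F)$ be the minimum of $J$ over all weights and all functions with pixel values $F$. The function $\Psi$ is continuous. Strict convexity of the image update gives $\Psi(TF)<\Psi(F)$ unless $TF=F$. A minimizer of $\Psi$ over the trap is therefore a fixed point, and hence an interior point. Point evaluation is continuous on $\mathcal H^d$, so its minimum-norm interpolant and optimal weights form a local minimizer of $J$. ∎

The ball $\{\|F\|_{L^2_m}\le2\}$ is a trap, so local minimizers exist.

### 2.3. Spatial weights

Define
$$D=\sum_{v\in\mathbb Z^2,\ |v|_\infty<n}\kappa(|v|),\qquad D'=D-1,\qquad\gamma=\omega D'/D.$$
The number $\gamma$ is the graph strength after discounting self-loops. We have $Z_i\le D\le4m$, $D'\le4m\kappa(1)$ and $\sum_{k\ne i}\kappa_{ik}\le D'$.

Since $\kappa$ is nonincreasing and $\kappa(0)=1$, the spatial weight is an average of indicator functions of discs. The next bounds therefore follow by counting lattice points in a disc.

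If $Q$ is a square of pixels with side at least $n/4$ that contains $i$ or a grid neighbour of $i$, then
$$\sum_{k\in Q\setminus\{i\}}\kappa_{ik}\ge cD',\qquad\text{and hence}\qquad\sum_{k\in Q\cup\{i\}}\kappa_{ik}\ge cD.\tag{2.4}$$
For an integer $2\le b\le n$, let $B_b$ be the set of pixels with both coordinates divisible by $b$. Then $m/(4b^2)\le|B_b|\le m/b^2$, and
$$\sum_{k\in B_b}\kappa_{ik}\le C(1+D/b^2)\ \text{ for all }i,\qquad\sum_{k\notin B_b}\kappa_{ik}\ge cD'\ \text{ for }i\in B_b.\tag{2.5}$$

## 3. Theoretical results

Set
$$\varphi=R^{-1/2}+\min\Big\{\delta,\frac m{R\delta}\Big\},\qquad\Lambda=\begin{cases}1&\text{if }\rho\le1/L\text{ or }\rho\ge m^{1/\beta},\\L^6&\text{otherwise.}\end{cases}$$
Note that $R^{-1/2}=\sigma/\sqrt m$ and $m/(R\delta)=\sigma/\sqrt\rho$.

**Theorem 3.1 (Finite-sample rate of the worst stationary point).** *Let Assumption 1.1 hold.*

*(a) There is an $F^\star\in\mathcal F$ such that, with probability at least $1-1/R$,*
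$$\inf_\vartheta\mathrm{Err}_{\rm loc}(\vartheta)\ge c\,\varphi/\Lambda.$$

*(b) There is a deterministic tuning $\vartheta$ such that*
$$\sup_{F^\star\in\mathcal F}\mathbb E\,\mathrm{Err}(\vartheta)\le C\Lambda\varphi.$$

The proof is in Sections 4.1–4.3. Part (a) applies to every admissible pair of profiles, and to tunings chosen with knowledge of both the data and the truth.

At low depth, $r\le d/(2\beta L)$, we necessarily have $\rho\le1/L$. The best guarantee over all stationary points then has order $R^{-1/2}+\delta$. The same guarantee is obtained by replacing every pixel with the average over the whole tissue.

**Corollary 3.2 (Threshold for the parametric rate).** *Consider a sequence of problems satisfying Assumption 1.1, with $m\to\infty$ and $\rho\ge1$. Tunings with $\sup_{\mathcal F}\mathbb E\,\mathrm{Err}=\mathcal O(R^{-1/2})$ exist if and only if $m^2/(R\delta^2)$ is bounded. In particular, $R\gtrsim m^2d$ is necessary.*

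*Proof.* Here $\varphi\sqrt R=1+\sqrt{m/\rho}$ and $m/\rho=m^2/(R\delta^2)$. Along any subsequence with $\rho<m^{1/\beta}$, the ratio $\sqrt{m/\rho}/L^6$ diverges. Otherwise $\Lambda=1$. Apply Theorem 3.1 and $\delta^2\le2\beta/d$. ∎

The image in part (a) has cells of one type scattered through tissue of the other. The threshold also appears for a spatially coherent image.

**Theorem 3.3 (A straight boundary).** *Let Assumption 1.1 hold, with $L^{10}\le\rho\le m$. Let $F^\star$ equal $\mu_0$ on the left half of the grid and $\mu_1$ on the right half. With probability at least $1-1/R$,*
$$\inf_\vartheta\mathrm{Err}_{\rm loc}(\vartheta)\ge L^{-2}R^{-1/2}\min\{(m/\rho)^{1/2},\rho^{1/4}\}.$$

For $m^{2/3}\le\rho\le m$, this matches Theorem 3.1(b) up to a factor $CL^2$. The proof is in Section 4.5.

**Proposition 3.4 (The iterates).** *Let Assumption 1.1 hold, with $\rho\ge L^3$. There is a deterministic tuning with the following property. For every $F^\star\in\mathcal F$, with probability at least $1-1/R$, the iterates of STARK started from the spatial graph $W^0_{ik}\propto\kappa_{ik}$ satisfy $\|F^j-F^\star\|_{L^2_m}\le CR^{-1/2}$ for all $j\ge2$.*

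The proof is in Section 4.4.

## 4. Proofs of key results

### 4.1. What an accurate tuning must satisfy

The first two lemmas are proved in Appendix A. Write $V_I=\sum_{i\in I}V_i$.

**Lemma 4.1 (Noise).** *For every $F^\star\in\mathcal F$ there is an event $\Omega$, of probability at least $1-1/R$, on which all $R_i$ are positive and the following hold.*

- *(N1) If $I$ is a singleton, $I_0$, $I_1$ or $[m]$, then $\frac12\sigma\sqrt{|I|}\le|\Pi V_I|\le|V_I|\le2\sigma\sqrt{|I|}$.*
- *(N2) For all $i\ne k$, $|\Pi(V_i-V_k)|\ge\sigma$ and $|\langle V_i,w\rangle|\le\sigma/L$.*
- *(N3) For all $\pi\in\mathbb R^m$, $|\sum_i\pi_iV_i|^2\le\sigma^2(4|\pi|^2+L^{-3/2}|\pi|_1^2)$.*

**Lemma 4.2 (Ridge).** *We have $\alpha\le C\lambda_{\min}(M)$.*

From now on we argue deterministically on $\Omega$. Property (N3) applies to data-dependent weights. In particular, for every image $F$,
$$\|GV\|_\infty^2\le\sigma^2(4g+L^{-3/2}).\tag{4.1}$$

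**Lemma 4.3.** *Fix a tuning and put $\varepsilon=\mathrm{Err}_{\rm loc}(\vartheta)$. Then $\varepsilon\ge cR^{-1/2}$. Suppose also that $p=|I_1|/m\in(0,1/2]$ and $\varepsilon\le c_0\sqrt p\min\{\delta,\sigma\}$, where $c_0>0$ is a sufficiently small constant. Then:*

1. *$\alpha\le1/2$, and $\|U\|_\infty\le C\varepsilon(1+\sigma/\delta)\le\sigma/100$ for every image $F$.*
2. *$\gamma\le m^C$ and $s\ge c\sigma/\sqrt L$.*
3. *Every local minimizer satisfies $\omega\sum_{i,k}W_{ik}\min\{|F_i-F_k|,6\sigma\}\ge m\sigma/4$.*

*Proof.* **Step 1: The ridge.** Let $F$ be a local minimizer. The rows of $Y$ and $F^\star$ sum to one, so (2.1) gives $|F\mathbf 1|\le\sqrt m/(1+\lambda_{\min}(M))$, whereas $|F^\star\mathbf 1|=\sqrt m$. Since $|E\mathbf 1|\le\sqrt{md}\,\varepsilon$,
$$\frac{\lambda_{\min}(M)}{1+\lambda_{\min}(M)}\le\varepsilon\sqrt d.$$
By Lemma 4.2, either $\varepsilon\ge c/\sqrt d\ge cR^{-1/2}$, or $\alpha\le C\varepsilon\sqrt d\le1/2$. In the second case, sum the rows of (2.2) and apply $\Pi$. As $\Pi F=\Pi E$, this gives $\frac12\sigma\sqrt m\le(1+\alpha)m\varepsilon$. So $\varepsilon\ge cR^{-1/2}$ in both cases.

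The additional hypothesis and $\delta\sqrt d\le\sqrt{2\beta}$ place us in the second case. Item 1 follows from (2.3) and $\|Y\|_\infty\le\sqrt{\beta/d}+2\sigma$.

**Step 2: Memorizing the data.** Let $\|F-Y\|_\infty\le\sigma/4$. By (N2), distinct rows of $F$ are at least $\sigma/2$ apart. Hence
$$\|GY-Y\|_\infty\le\|\mathcal LY\|_\infty\le2\omega D'e^{-\sigma^2/(4s^2)}\le8m\gamma e^{-\sigma^2/(4s^2)}.$$
If the last quantity were at most $\sigma/8$, this set of images would be a trap by item 1. All its members have error at least $\sigma/4>\varepsilon$, contradicting Lemma 2.1. Therefore
$$\sigma^2/(4s^2)<\log(64m\gamma/\sigma).\tag{4.2}$$

**Step 3: Collapsing to a constant.** Consider the images with $\|F\|_{L^2_m}\le2$ and $\max_{i,k}|F_i-F_k|\le\min\{s,\varepsilon\}$. For these, grid neighbours have $a_{ik}\ge\omega\kappa(1)/(eD)\ge\gamma/(4em)$. Also $\|TF\|_{L^2_m}\le1$ and
$$\sum_{i<k}a_{ik}|(TF)_i-(TF)_k|^2\le\operatorname{tr}(Y^{\mathsf T}TF)\le m.$$
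Any two rows of $TF$ thus differ by at most $7m^{3/2}/\sqrt\gamma$.

If $\gamma>m^C$ with $C$ large, this is less than $\min\{s,\varepsilon\}$, by (4.2) and $\varepsilon\ge cR^{-1/2}$. We would then have a trap, and $F^\star$ would lie within $2\varepsilon$ of a constant image. But its distance from the constants is $\sqrt{p(1-p)}\,\delta>2\varepsilon$. So $\gamma\le m^C$, and (4.2) completes item 2.

**Step 4: Balancing the noise.** At a local minimizer, $\Pi F=G\Pi(V-U)$, so $\|\Pi F\|_\infty\le3\sigma$. Apply $\Pi$ to (2.2) and sum the norms of the rows:
$$m\sigma/2\le m\varepsilon+m\sigma/100+\sum_{i,k}a_{ik}\min\{|F_i-F_k|,6\sigma\}.$$
This gives item 3. ∎

In the next two subsections, put
$$\bar\rho=\max\{\rho,L^{10}\},\qquad t=\begin{cases}\sqrt{L/(500\beta)}&\text{if }\rho\ge m^{1/\beta},\\1&\text{otherwise.}\end{cases}$$
For large $m$,
$$1\le t\le\sqrt L,\qquad e^{50t^2}\le\bar\rho^{1/10}.\tag{4.3}$$

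### 4.2. Proof of Theorem 3.1(a)

Lemma 4.3 supplies the term $R^{-1/2}$ for every image. This settles the case $\rho>m$. For $\rho\le m$ we take $I_1=B:=B_b$, with $b$ chosen below.

We first record a consequence of item 3 of that lemma. Row $i$ of $W$ is the distribution proportional to $\kappa_{i\cdot}$, reweighted by a decreasing function of $|F_i-F_k|$. By Chebyshev's association inequality, this reweighting cannot increase the mean of a nondecreasing function of $|F_i-F_k|$. Using (2.4), item 3 therefore gives
$$\frac{m\sigma}4\le\frac{C\omega}D\sum_{i\ne k}\kappa_{ik}\Big(|E_i|+|E_k|+6\min\{\delta,\sigma\}\big(\mathbf 1_B(i)+\mathbf 1_B(k)\big)\Big).$$
So, whenever the hypothesis of Lemma 4.3 holds,
$$\gamma\ge\frac{c\sigma}{\varepsilon+p\min\{\delta,\sigma\}}.\tag{4.4}$$
Below, $c_1$ is a small constant, chosen last.

**The case $\rho\le1/L$.** Take $b=2$, and suppose that $\varepsilon\le c_1\delta$. Lemma 4.3 gives $s\ge c\delta$, and (4.4) gives $\gamma\ge c\sigma/\delta$. Fix a local minimizer and put $x_i=\langle F_i-\mu_0,w\rangle$, so that $|x|\le\sqrt m\,\delta$.

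At most $16c_1^2m$ pixels have $|E_i|>\delta/4$. By (2.5), the pairs of different types that avoid these pixels have total $\kappa$-weight at least $cmD'$. On such pairs, $|x_i-x_k|\ge\delta/2$ and $a_{ik}\ge c\omega\kappa_{ik}/D$. Hence
$$x^{\mathsf T}\mathcal Lx\ge cm\gamma\delta^2\ge cm\sigma\delta.$$
However, $\mathcal Lx=(V-E-U)w$. By (N2) and item 1, $x^{\mathsf T}\mathcal Lx\le m\sigma\delta(1/L+Cc_1)$. This is a contradiction for small $c_1$, so $\varepsilon>c_1\delta$.

**The case $1/L<\rho\le m$.** Take $b=\lceil\bar\rho^{2/5}\rceil$, so that $p\asymp\bar\rho^{-4/5}$. We prove
$$\varepsilon>c_1\sigma t/\sqrt{L\bar\rho}.\tag{4.5}$$
The right side is at least $c\min\{\delta,\sigma/\sqrt\rho\}/\Lambda$, so this suffices.

Suppose that (4.5) fails. Then $\varepsilon\le\sigma\bar\rho^{-1/2}=o(\sqrt p\min\{\delta,\sigma\})$, and Lemma 4.3 applies. By (4.4),
$$\omega\ge\gamma\ge\frac{c\sqrt{L\bar\rho}}{c_1t}.\tag{4.6}$$

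**Step 1: The graph must have long range.** Fix a local minimizer. The open discs of radius $b/2$ about the points of $B$ are disjoint. In one of them, centred at $i\in B$, all pixels satisfy
$$|E_k|\le\varepsilon/\sqrt p\le\min\{\delta,\sigma\}/100.$$
Let $a$ be the total conductance from $i$ to the other pixels of this disc. Let $X=\sum_ka_{ik}(F_i-F_k)$, summed over the pixels outside it. Row $i$ of (2.2) reads
$$V_i=a\delta w+X+\xi,\qquad|\xi|\le\sigma/50+a\delta/50.$$
If $|X|\le\sigma/10$, taking norms gives $a\delta\le3\sigma$. Applying $\Pi$ then gives $|\Pi V_i|<\sigma/2$, contrary to (N1). Hence
$$\sigma/10<|X|\le4m\omega\kappa(b/2).$$
On the other hand, $\omega\kappa(1)\le4m\gamma\le m^C$. It follows that $\tau\ge b/2$ and $\kappa(b/2)/\kappa(1)\ge m^{-C}$. Thus $s_2\ge cb/\sqrt L$, and
$$D\ge cb^2/L.\tag{4.7}$$

**Step 2: Images in which the rare type is erased.** Choose a constant $c_2\le1/2$, independent of $c_1$, such that $u:=c_2\sigma/\sqrt L\le s$. Then $tu\le\delta/2$. Let
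$$\mathcal S=\{F:\ |F_i-\mu_0|\le u\text{ for }i\notin B,\quad|F_i-\mu_0|\le tu\text{ for }i\in B\}.$$
Fix $F\in\mathcal S$, and let $H$ be either $B$ or a singleton. By (2.5) and (4.7),
$$\sum_{k\in H}\kappa_{ik}\le CDL\bar\rho^{-4/5}=o(D)\qquad\text{for all }i.$$
The pixels outside $B$ therefore contribute at least $cDe^{-4t^2}$ to each $Z_i$. With (4.3), we obtain
$$\sum_{k\in H}(W_{ik}+W_{ki})\le\nu:=CL\bar\rho^{-7/10}\qquad\text{for all }i.$$
Each pixel in $H$ thus has total conductance at least $\omega/4$ to $H^c$. Each pixel in $H^c$ has total conductance at most $\omega\nu/2$ to $H$.

Let $y=G\mathbf 1_H\ge0$, with maxima $y_{\rm in}$ on $H$ and $y_{\rm out}$ on $H^c$. By the maximum principle, $y_{\rm in}\ge y_{\rm out}$. Evaluating $y+\mathcal Ly=\mathbf 1_H$ at the two maximizers gives
$$\frac\omega4(y_{\rm in}-y_{\rm out})\le1,\qquad y_{\rm out}\le\frac{\omega\nu}2(y_{\rm in}-y_{\rm out}).$$
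Consequently,
$$y_{\rm out}\le2\nu,\qquad y_{\rm in}\le2\nu+4/\omega.\tag{4.8}$$

**Step 3: These images form a trap.** For singletons, (4.8) and (4.6) give $g=o(1/L)$. Hence $\|GV\|_\infty=o(u)$ by (4.1). Also $\|U\|_\infty\le C\varepsilon\sqrt L=o(u)$. Therefore
$$|(TF)_i-\mu_0|\le\delta\,(G\mathbf 1_B)_i+o(u).$$
Since $\delta\le\sigma\sqrt{\bar\rho}$, for small $c_1$ we have
$$\nu\delta\le C\sigma/L=o(u),\qquad4\delta/\omega\le Cc_1t\sigma/\sqrt L\le tu/2.$$
By (4.8) with $H=B$, the set $\mathcal S$ is a trap. The resulting local minimizer has $|E_i|\ge\delta/2$ on $B$. Its error is at least $\sqrt p\,\delta/2>\varepsilon$, a contradiction. This proves (4.5). ∎

### 4.3. Proof of Theorem 3.1(b)

Take $\tau,s_2\ge2n$, so that $1/2\le\kappa_{ik}\le1$ for all pairs. Take $\lambda$ so small that $\alpha\le R^{-3}$. By (2.3), $\|U\|_\infty\le2R^{-3}$ and every stationary point has error at most 3. The complement of $\Omega$ thus contributes at most $3/R$ to the expectation.

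Let $\widehat F$ be obtained by averaging $Y$ within each true type. By (N1),
$$\|\widehat F-F^\star\|_{L^2_m}^2\le8/R.\tag{4.9}$$
Call $F$ *sorted* if $|F_i-F_k|\le s$ for pixels of the same type and $|F_i-F_k|\ge sL$ for pixels of different types.

**Lemma 4.4.** *With these choices, if $1\le\omega\le R$ and $F$ is sorted, then $\|TF-\widehat F\|_\infty\le60\sigma/\omega$.*

*Proof.* Conductances between the types are at most $Re^{-L^2}$. Within a type $I$ we have $Z_i\le2|I|$, so $a_{ik}\ge\omega/(4e|I|)$. For a unit vector $v$, the numbers $y_i=\langle(TF)_i,v\rangle$, $i\in I$, satisfy
$$y_i+\sum_{k\in I}a_{ik}(y_i-y_k)=f_i,\qquad f_i=\langle Y_i,v\rangle+\mathcal O(R^{-3}).$$
Summing shows that the means $\bar y$ and $\bar f$ over $I$ agree. At a maximizer of $y$,
$$\frac\omega{4e}(y_i-\bar y)\le f_i-\bar f\le5\sigma.$$
As $v$ is arbitrary and $20e<60$, the claim follows. ∎

**The case $\rho\le L^{10}$.** With $\omega=R^{-2}$, equation (2.2) bounds the error by $3\sigma$.

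Alternatively, take $s=4$ and $\omega=R$. All rows of a fixed point are then within $s$ of one another. The proof of Lemma 4.4, with all pixels in one class, shows that each row is within $C/R$ of the mean of $Y$. The error is then at most $\delta+CR^{-1/2}$.

The better of these two bounds is at most $C\varphi$ if $\rho\le1$, and at most $CL^5\varphi$ otherwise.

**The case $\rho>L^{10}$.** For a small constant $c_3$, set
$$s=\sigma/t,\qquad\omega=\frac{c_3\delta}{s\sqrt L}=c_3t\sqrt{\rho/L}.$$
Then $\rho^{2/5}\le\omega\le R$. We show that every fixed point $F$ is sorted.

**Step 1: Nearby rows carry almost the same noise.** Retaining only the edges at $i$ gives
$$\frac1{G_{ii}}=\min_{y_i=1}y^{\mathsf T}(\mathbf I+\mathcal L)y\ge1+\sum_{k\ne i}\frac{a_{ik}}{1+a_{ik}}\ge\sum_k\frac{\omega W_{ik}/2}{1+\omega/(2Z_i)}.$$
The last step uses $a_{ik}\ge\omega W_{ik}/2$ and $W_{ik}\le1/Z_i$. Hence $G_{ii}\le1/Z_i+2/\omega$.

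Suppose $i\ne k$ and $|F_i-F_k|\le7\sigma$. Put $z=\min\{Z_i,Z_k\}$ and $\pi=G(\mathbf e_i-\mathbf e_k)$. By (4.3), $a_{ik}\ge\rho^{3/10}/(4z)$. Moreover,
$$|\pi|^2+a_{ik}(\pi_i-\pi_k)^2\le\pi^{\mathsf T}(\mathbf I+\mathcal L)\pi=\pi_i-\pi_k,$$
so $|\pi|^2\le1/(4a_{ik})$. We also have $|\pi|^2\le2G_{ii}+2G_{kk}$. Together,
$$|\pi|^2\le\min\{z\rho^{-3/10},\ 4/z+8/\omega\}\le C\rho^{-3/20}\le CL^{-3/2}.$$
Since $|\pi|_1\le2$ and $s\ge\sigma/\sqrt L$, property (N3) yields
$$|F_i-F_k|\le7\sigma\quad\Longrightarrow\quad|(GV)_i-(GV)_k|=o(s).\tag{4.10}$$

**Step 2: No pixel moves far.** Put $x_i=\langle F_i,w\rangle$. Differences between rows of $GF^\star$ are parallel to $w$, so (2.1) gives
$$|F_i-F_k|\le|x_i-x_k|+|(GV)_i-(GV)_k|+4R^{-3}.$$
If $|x_i-x_k|\le s$, the right side is at most $7\sigma$ by (N1). By (4.10), it is then at most $2s$.

Partition the real line into intervals of length $s$. We have shown that $Z_k$ is at least $c$ times the number of pixels whose $x$-value lies in the same interval as $x_k$. Summing interval by interval, and using $ye^{-y^2}\le e^{-y^2/2}$, we get
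$$\sum_kW_{ki}|F_i-F_k|\le s\sum_k\frac{e^{-(x_i-x_k)^2/(2s^2)}}{Z_k}\le Cs.$$
In the row sum $\sum_kW_{ik}|F_i-F_k|$, the terms with $|F_i-F_k|\le s\sqrt L$ total at most $s\sqrt L$. Each remaining term is at most $s\sqrt L/m$. Therefore, for small $c_3$,
$$\|\mathcal LF\|_\infty\le C\omega s\sqrt L\le\delta/8.$$
By (2.2), $\|E\|_\infty\le\delta/4$.

**Step 3: Conclusion.** Rows of different types are now at least $\delta/2\ge sL$ apart. Hence
$$\|GF^\star-F^\star\|_\infty\le\|\mathcal LF^\star\|_\infty\le mR\delta e^{-L^2}=o(s),$$
and $\|F-F^\star-GV\|_\infty=o(s)$. Rows of the same type are thus within $7\sigma$ of each other, and by (4.10) within $o(s)$. So $F$ is sorted. Lemma 4.4 and (4.9) give
$$\|F-F^\star\|_{L^2_m}\le\sqrt{8/R}+C\,\frac{\sqrt L}t\,\frac\sigma{\sqrt\rho}\le C\Lambda\varphi.\qquad∎$$

### 4.4. Proof of Proposition 3.4

Take $\tau=2n$, $\omega=R$ and $s=120\sigma/R$. In the limit $\lambda=0$, $s_2=\infty$, the first iterate satisfies
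$$F^1_i-F^1_k=(Y_i-Y_k)/(1+R).$$
On $\Omega$, this has norm at most $s/2$ within a type. Between types, it has norm at least $(\delta-4\sigma)/(1+R)\ge2sL$.

The matrix sending $Y$ to $F^1$ is deterministic and continuous in $(\lambda,1/s_2)$, and $\|Y\|_\infty\le1$. We may therefore fix a small $\lambda>0$ and a large $s_2$, meeting the requirements of Section 4.3, for which $F^1$ is sorted on $\Omega$ for every $F^\star\in\mathcal F$.

If $F^j$ is sorted, Lemma 4.4 gives $\|F^{j+1}-\widehat F\|_\infty\le s/2$, so $F^{j+1}$ is sorted too. Induction and (4.9) finish the proof. ∎

### 4.5. Proof of Theorem 3.3

Suppose that some tuning has
$$\varepsilon<L^{-2}\min\{\sigma/\sqrt\rho,\ \sigma\rho^{1/4}/\sqrt m\}.\tag{4.11}$$
Lemma 4.3 applies and gives $\|U\|_\infty\le C\varepsilon$. Every local minimizer has
$$\|E\|_\infty\le\sqrt m\,\varepsilon\le\delta/L^2.\tag{4.12}$$
We construct a local minimizer that mislabels one pixel, contradicting (4.12).

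**Step 1: Information from an accurate minimizer.** Fix a local minimizer $F^\circ$, and let $\Phi$ be its total conductance between $I_0$ and $I_1$. Sum (2.2) over $I_1$ and take the inner product with $w$. Using (4.12) and $\varepsilon\ge c\sigma/\sqrt m$, we get
$$\Phi\delta/2\le2\sigma\sqrt m+Cm\varepsilon\le Cm\varepsilon.\tag{4.13}$$
Pairs of different types thus contribute at most $12\sigma\Phi=o(m\sigma)$ to item 3 of Lemma 4.3. For the other pairs, condition each row of $W$ on the type of its pixel and apply the association inequality of Section 4.2. By (2.4), their contribution is at most $C\gamma m\varepsilon$. Hence
$$\gamma\ge c\sigma/\varepsilon.\tag{4.14}$$

Let $\widetilde F$ be $F^\star$ with the value at $(n/2+1,1)$ changed to $\mu_0$. Put
$$u=\min\{s,\delta/L^2\}\ge c\sigma/\sqrt L,\qquad\mathcal S=\{F:\|F-\widetilde F\|_\infty\le u\}.$$
Fix $F\in\mathcal S$. From now on, $a_{ik}$, $\mathcal L$ and $G$ refer to $F$.

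**Step 2: The resolvent is small.** Each pixel $i$ lies in, or is adjacent to, a square $Q$ of side $\lceil n/4\rceil$ on which $\widetilde F$ equals $\widetilde F_i$. On $Q\cup\{i\}$ we have $a_{jk}\ge c\omega\kappa_{jk}/D$. By (2.4), also $Z_i\ge cD$. Let $h=\min\{s_2,\tau,n\}$, and divide $Q$ into a square array of blocks as follows.

- If $h\le100$, the blocks are single pixels. Here $D'\le C\kappa(1)$, so grid neighbours in $Q\cup\{i\}$ have conductance at least $c\gamma$.
- If $h>100$, the blocks have sides between $h/20$ and $h/5$. Here $D\le Ch^2$, so pixels of $Q\cup\{i\}$ within distance $h$ have conductance at least $c\gamma/h^2$.

For $y\in\mathbb R^m$, let $\bar y_P$ be its mean over the block $P$. Let $P_0$ contain $i$ or a grid neighbour of $i$. In both cases, Jensen's inequality gives
$$(y_i-\bar y_{P_0})^2+\sum_{P,P'\text{ adjacent}}(\bar y_P-\bar y_{P'})^2\le\frac C\gamma\,y^{\mathsf T}\mathcal Ly.$$

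Opposite corners of a $k\times k$ grid with unit conductances have effective resistance at most $2\log k$ [7, Chapter 9]. Any two vertices of a square grid are joined by at most two diagonal segments and one edge. By Rayleigh monotonicity and the triangle inequality, all resistances in the array of blocks are at most $CL$. Hence $(y_i-\bar y_P)^2\le CL\gamma^{-1}y^{\mathsf T}\mathcal Ly$ for every block $P$. Some block has $\bar y_P^2\le|y|^2/|Q|$, so
$$y_i^2\le C(L/\gamma+1/m)\,y^{\mathsf T}(\mathbf I+\mathcal L)y.$$
Taking $y=G\mathbf e_i$, and using (4.14) and $\varepsilon\ge c\sigma/\sqrt m$, we conclude that
$$g\le CL\varepsilon/\sigma.\tag{4.15}$$

**Step 3: Little leaks across the false boundary.** Let $\widetilde\Phi$ be the total conductance of $F$ between the two types of $\widetilde F$. Then
$$\|G\widetilde F-\widetilde F\|_\infty=\|G\mathcal L\widetilde F\|_\infty\le2g\delta\widetilde\Phi.$$
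We claim that this is $o(u)$. If $s\le\delta/L$, then $\widetilde\Phi\le m\omega D'e^{-L^2/4}\le m^Ce^{-L^2/4}$, which suffices.

If $s>\delta/L$, then $u=\delta/L^2$. For both $F^\circ$ and $F$, squared distances between rows across the respective boundary equal $\delta^2+\mathcal O(s^2)$. Put $\Sigma=\sum_{i\in I_1,k\in I_0}\kappa_{ik}$, so that $\Sigma\ge cD'$ by (2.4). Changing one label adds at most $D'$ to this sum. Therefore
$$\widetilde\Phi\le\frac{C\omega}De^{-\delta^2/s^2}(\Sigma+D')\le C\Phi.$$
By (4.13), (4.15) and (4.11),
$$g\delta\widetilde\Phi\le CLm\varepsilon^2/\sigma\le C\delta/L^3=o(u).$$

**Step 4: The trap.** By (4.15) and (4.11), $g\le C/(L\sqrt\rho)$. Hence
$$\|G(F^\star-\widetilde F)\|_\infty\le g\delta\le C\sigma/L=o(u),$$
and (4.1) gives $\|GV\|_\infty=o(u)$. Every term on the right of
$$TF-\widetilde F=(G\widetilde F-\widetilde F)+G(F^\star-\widetilde F)+GV-GU$$
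is now $o(u)$. So $\mathcal S$ is a trap. Its local minimizer has error at least $\delta/2$ at the altered pixel, contradicting (4.12). ∎

## 5. Discussion

For fixed $m$, the term $m/(R\delta)$ is of lower order as $R\to\infty$, which explains why it is invisible in [6]. When $m$ grows, it separates two kinds of guarantee. For $\rho\ge1$, the parametric rate for all stationary points needs $\rho\gtrsim m$, while suitably tuned iterates need only $\rho\ge\log^3m$. A sharp analysis of STARK between these scales must therefore distinguish among local minimizers, for example through the initialization.

The lower bounds do not concern the particular stationary point selected by STARK's initialization. As in [6, Theorem 3.2], errors are measured before any renormalization to the simplex. The upper bounds use a complete graph and a negligible ridge, unlike the settings recommended in [6]. We have not optimized the logarithmic exponents or $m_0$, and make no numerical prediction for a given dataset.

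Three questions remain open: the exact logarithmic factor for $1/L<\rho<m^{1/\beta}$, the rate for a straight boundary when $\rho<m^{2/3}$, and the effect of kernel length scales that grow with the grid.

## References

1. E. Arias-Castro, J. Salmon and R. Willett. Oracle inequalities and minimax rates for non-local means and related adaptive kernel-based methods. arXiv:1112.4434.
2. A. Blake and A. Zisserman. *Visual Reconstruction*. MIT Press, 1987.
3. J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.
4. G. Facciolo, P. Arias, V. Caselles and G. Sapiro. Exemplar-based interpolation of sparsely sampled images. *EMMCVPR*, 2009.
5. P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67, 2005.
6. S. Kubal, N. Graham, M. Heitz, A. Warren, M. P. Friedlander, Y. Plan and G. Schiebinger. STARK denoises spatial transcriptomics images via adaptive regularization. arXiv:2512.10994.
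7. D. A. Levin and Y. Peres. *Markov Chains and Mixing Times*, second edition. AMS, 2017.
8. P.-L. Loh and M. J. Wainwright. Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima. arXiv:1305.2436.
9. A. Maleki, M. Narayan and R. G. Baraniuk. Suboptimality of nonlocal means for images with sharp edges. arXiv:1111.5867.
10. B. Ordozgoiti and L. A. Belanche Muñoz. Off-the-grid: Fast and effective hyperparameter search for kernel clustering. arXiv:2006.13567.
11. G. Peyré, S. Bougleux and L. Cohen. Non-local regularization of inverse problems. *Inverse Probl. Imaging* 5, 2011.
12. B. G. Stokell, R. D. Shah and R. J. Tibshirani. Modelling high-dimensional categorical data using nonconvex fusion penalties. arXiv:2002.12606.
13. R. Varma, H. Lee, J. Kovačević and Y. Chi. Vector-valued graph trend filtering with non-convex penalties. arXiv:1905.12692.
14. Y. Zhang, M. J. Wainwright and M. I. Jordan. Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. arXiv:1503.03188.

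## Appendix A. Deferred proofs

*Proof of Lemma 4.1.* We use polynomially many events. Each can be made to fail with probability less than any prescribed power of $1/m$ by enlarging constants. Since $d\le R\le m^{\beta+1}$, a union bound gives the stated probability.

By Chernoff's inequality, $R_i=(1+o(1))r$ for all $i$. Condition on these counts. Fix a nonempty set $I$ from (N1), and let $N=\sum_{i\in I}R_i$. Then $rV_I=S_N$, where $S_j=\xi_1+\dots+\xi_j$, and a read of gene $X$ at pixel $i$ contributes the independent centred vector
$$\xi=(r/R_i)(\mathbf e_X-F^\star_i).$$
Always $|\xi|^2=1+o(1)$ and $|\xi|_1\le3$. For a unit vector $v$, the variable $\langle\xi,v\rangle$ is bounded by 2 and has variance at most $2\beta/d$. Bernstein's inequality gives
$$\max_{j\le N}|\langle S_j,v\rangle|\le\zeta:=C\big(\sqrt{NL/d}+L\big)\le C\sqrt N\,L^{-5/2},$$
simultaneously for all coordinate vectors $v$ and an orthonormal basis of $\operatorname{span}(\mu_0,\mu_1)$.

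Stop the martingale $\sum_j\langle S_{j-1},\xi_j\rangle$ when a coordinate of $S_j$ first exceeds $\zeta$ in absolute value. Its increments are then at most $3\zeta$, so Azuma's inequality bounds it by $C\zeta\sqrt{NL}\le CNL^{-2}$. Expanding the square gives $|S_N|^2=(1+o(1))N$. Also $|S_N-\Pi S_N|\le2\zeta$. This proves (N1) and the bound on $\langle V_i,w\rangle$.

For $i\ne k$, condition also on the reads at $i$, on the event that the coordinates of $rV_i$ are at most $C\sqrt r\,L^{-5/2}$ in absolute value. Hoeffding's inequality over the reads at $k$ gives
$$|\langle V_i,V_k\rangle|\le C\sigma^2L^{-2}.$$
It follows that $|\Pi(V_i-V_k)|^2=(2+o(1))\sigma^2$, which completes (N2). Expanding $|\sum_i\pi_iV_i|^2$ gives (N3). ∎

*Proof of Lemma 4.2.* Let $K_0=m\mathbf K$. Its row sums are at most $C$, so $K_0\preceq C\mathbf I$.

We next show that $K_0\succeq c\mathbf I$. For $l\le1/4$, the off-diagonal row sums are at most $\sum_{j\ge1}8je^{-4j}<1/2$. For $1/4\le l\le\beta$, the matrix $K_0$ is a compression of a convolution operator on $\mathbb Z^2$. By Poisson summation, its symbol is
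$$\sum_{v\in\mathbb Z^2}2\pi l^2\big(1+l^2|\xi+2\pi v|^2\big)^{-3/2}\ge c.$$

We finish with the conjugation argument of Combes and Thomas [3]. Fix $i$ and let $P=\operatorname{diag}_k(e^{\eta|q_k-q_i|})$. For small $\eta>0$, Schur's test gives
$$\|PK_0P^{-1}-K_0\|_{\rm op}\le\sum_{v\in\mathbb Z^2}e^{-|v|/\beta}(e^{\eta|v|}-1)\le C\eta.$$
For a small constant $\eta$, we therefore have $\|PK_0^{-1}P^{-1}\|_{\rm op}\le C$, and so $|(K_0^{-1})_{ki}|\le Ce^{-\eta|q_k-q_i|}$. Since $M=\lambda mK_0^{-1}$, we conclude that $\alpha\le C\lambda m\le C\lambda_{\min}(M)$. ∎
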